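# On a short proof of the Grigoriadis–Khachiyan complexity bound for the PageRank vector

Claude

*Autonomous unpublished manuscript*

Let $P$ be an $n\times n$ stochastic matrix with at most $s$ nonzero entries in each row and column. A theorem of Gasnikov and Dmitriev states that $12\varepsilon^{-2}\ln((2n+1)/\sigma)$ Grigoriadis–Khachiyan iterations solve $P^Tp=p$ with residual $\varepsilon$ and confidence $1-\sigma$, in $O(n+s\varepsilon^{-2}\ln n\ln(n/\sigma))$ operations. We obtain these bounds in a few lines by running the iteration with unit step on $P^T-I$ itself, in place of a symmetrized game. The proof needs only sparse rows and controls the stronger Euclidean residual.

For the original symmetrized run we prove the stated bounds for the output before normalization, and residual $3\varepsilon$ after it. Some amendment is necessary: examples with one dense column show that the normalized output of that run can violate the stated guarantee.

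**Keywords:** PageRank, Grigoriadis–Khachiyan algorithm, randomization, sparsity.

## 1. Introduction

A PageRank vector of a row-stochastic matrix $P=\|p_{ij}\|_{i,j=1}^n$ is a probability vector $p$ with $P^Tp=p$. Following [1], put

$$A=P^T-I,\qquad f(p)=\max_i\,(Ap)_i .$$

The coordinates of $Ap$ sum to zero, so

$$0\le f(p)\le\|Ap\|_\infty\le\|Ap\|_2. \tag{1}$$

The entries of $A$ lie in $[-1,1]$, so $f\le1$ on the unit simplex $S_n(1)$. Throughout, $n\ge2$, $\varepsilon,\sigma\in(0,1)$, and

$$L=\ln(2n+1)+\ln(\sigma^{-1}),\qquad T=\lceil 12L\varepsilon^{-2}\rceil. \tag{2}$$

The theorem of [1, §5] asserts that $T$ iterations of the Grigoriadis–Khachiyan algorithm [2] give $0\le f(p)\le\varepsilon$ with probability at least $1-\sigma$, at a total cost of

$$O\!\left(n+\frac{s\ln n\,\ln(n/\sigma)}{\varepsilon^2}\right) \tag{3}$$

operations. Its proof embeds $A$ in a skew-symmetric matrix of order $2n+1$, solves the resulting game, and recovers $p$ from a block of the solution.

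Our observation is that a stochastic matrix makes the game unnecessary. Run the iteration on $A$ with unit step, and let $r$ be the accumulated residual. An index drawn with probability $q$ then multiplies $\exp(\|r\|_2^2/2)$ by at most $e/q$. The expected factor is at most $en$, and Markov's inequality finishes the proof.

**Remark 1.** The recovery of $p$ in [1] loses a factor of about two, and the theorem is false if read literally (see the Proposition in §4). One must change either the run or a constant. Theorem 1 keeps every bound, including the constant 12, and changes the input matrix and the step. Theorem 2 keeps the run and corrects the constant.

The paper is organized as follows. In §2 we compare the known proofs with the new one. In §3 we describe the algorithm and state Theorem 1. The symmetrized run is treated in §4. Appendix A proves both theorems. Appendix B contains the counterexamples, on which neither theorem depends.

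## 2. Survey and discussion of the known proofs and the new one

The table lists the analyses as they apply to PageRank.

| Source | What is run | Iterations $\times\,\varepsilon^2$ | Objective | Tools |
|---|---|---|---|---|
| [1], following [2] | symmetric game of order $2n+1$ | $12L$ (see Remark 1) | $f$ | symmetrization, sum of weights, Taylor bound, recovery of $p$ |
| [4, Theorem 3]; see also [3] | two players | $16(\ln 2n+8\ln(2/\sigma))$ | $\lVert Ap\rVert_\infty$ | randomized mirror descent for each player |
| [5, Lemma 1] | two players | $16\ln(n^2/\sigma)$ | $f$ | product of two sums of weights, Taylor bound, duality |
| Theorem 1 | the matrix $A$ alone | $4L$ suffices | $\lVert Ap\rVert_2$ | expansion of a square |

The shortest complete earlier argument known to us is that of van Apeldoorn and Gilyén [5]. It avoids symmetrization, but it needs a second player, a cancellation of first-order terms in a fourfold sum, a bound on the second-order terms, and the value of the game. The proof of Theorem 1 uses none of these, and does not even use the existence of a PageRank vector. The saving comes from the form $A=P^T-I$; the earlier arguments apply to arbitrary matrix games.

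Several ingredients are borrowed. The sampling rule is from [2], and its implementation by a tree is as in [1]. Controlling a sum of vectors by expanding its squared norm is the device of Blackwell's approachability theorem [6] and of the perceptron convergence proof [7]. Moving residual from a page to its out-neighbours underlies the methods of [8] and [9], where a page passes on its whole balance rather than one unit. We have not found the combination used in Theorem 1 in the literature.

The proof of Theorem 2 is the potential argument of [2], shortened by the standard inequality $\cosh\eta\le e^{\eta^2/2}$.

## 3. The Grigoriadis–Khachiyan algorithm

The input is a square matrix $B=\|b_{ik}\|$ and a step $\eta>0$.

**Step 1. Initialization:** $X=0$ and $w_i=1$ for all $i$.

**Step 2. Sampling:** draw an index $k$ with probability $w_k/W$, where $W=\sum_iw_i$.

**Step 3. Update of $X$:** $X_k:=X_k+1$.

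**Step 4. Update of the weights:** $w_i:=w_i\exp(\eta b_{ik})$ for all $i$.

**Step 5. Answer:** after $T$ repetitions of Steps 2–4, return $x=X/T$.

After every iteration $w_i=\exp(\eta(BX)_i)$.

We count an arithmetic operation, an evaluation of $\exp$ or $\ln$, and a uniform random number as one operation each. The matrix $P$ is given by lists of its nonzero entries.

Place the weights at the leaves of a balanced binary tree, and let each inner node store the sum of its children. Building the tree costs $O(n)$. To sample, descend from the root, choosing each child with probability proportional to its value. To change a weight, recompute its ancestors. Either task costs $O(\ln n)$. The nodes may store logarithms to avoid overflow.

Now take $B=A$. Column $k$ of $A$ is row $k$ of $P$ minus the basis vector $e_k$, so Step 4 changes at most $s+1$ weights. The total cost is $O(n+Ts\ln n)$, which is (3).

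**Theorem 1.** *Let $P$ be stochastic, with at most $s$ nonzero entries in each row. Run the algorithm with $B=A$, $\eta=1$ and $T$ from (2). With probability at least $1-\sigma$, its output $p=x\in S_n(1)$ satisfies*

$$0\le f(p)\le\|P^Tp-p\|_2\le\varepsilon .$$

*The number of operations is always bounded by (3).*

No assumption on the columns, irreducibility or spectral gap of $P$ is needed.

## 4. The symmetrized algorithm

In [1] the algorithm is applied to Dantzig's skew-symmetric matrix

$$D=\begin{bmatrix}0&A&-\mathbf 1\\-A^T&0&\mathbf 1\\ \mathbf 1^T&-\mathbf 1^T&0\end{bmatrix},\qquad \mathbf 1=(1,\dots,1)^T .$$

The output is split as $x=(y,z,u)$, and one sets $p=z/|z|$, where $|z|$ is the sum of the coordinates.

There are two readings of the step. The listing in [1] has $\eta=\varepsilon/2$. The appendix of [1] yields the constant 12 when applied with accuracy $\varepsilon/2$, which means $\eta=\varepsilon/4$. We cover both.

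The last column of $D$ is dense and may be drawn many times. However, it is constant on each of the three blocks. We therefore keep one tree per block, with a scalar multiplier outside each tree. Drawing the last column changes two multipliers, and drawing any other column changes at most $s+2$ leaves. The cost is again (3).

**Theorem 2.** *Let $P$ be stochastic, with at most $s$ nonzero entries in each row and column. Run the algorithm with $B=D$, $\varepsilon/4\le\eta\le\varepsilon/2$ and $T$ from (2). With probability at least $1-\sigma$,*

$$0\le f(z)\le\varepsilon,\qquad |z|\ge\frac{1-\varepsilon}2,\qquad 0\le f(p)\le3\varepsilon .$$

*The number of operations is always bounded by (3).*

Replacing $\varepsilon$ by $\varepsilon/3$ gives $f(p)\le\varepsilon$, still at cost (3). In [1] the bound valid for $z$ is asserted for $p$. That assertion fails under both readings.

**Proposition.** *Let $B=D$, let $T$ be given by (2), and allow $P$ to have a dense column.*

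*(a) Let $\eta=\varepsilon/4$. For any fixed $\varepsilon\le1/4$ and $\sigma$, there are stochastic matrices with $n\to\infty$ for which $\Pr(f(p)=1.1\varepsilon)\to1$.*

*(b) Let $\eta=\varepsilon/2$. There are a stochastic matrix, an $\varepsilon<1$ close to 1, and a $\sigma\in(0,1)$ for which $\Pr(f(p)>\varepsilon)>\sigma$.*

**Remark 2.** The accuracy claim of [1] and its proof make no use of $s$, so these examples apply to it. We do not decide whether the normalized output of the symmetrized run meets the constant 12 under further restrictions, such as small $s$, or $\eta=\varepsilon/2$ with small $\varepsilon$.

## Appendix A: Proofs of the theorems

The operation counts were established in §§3 and 4.

**Proof of Theorem 1.** Put $r=AX$, so that $w_i=e^{r_i}$ and $r_i\le\ln W$ for all $i$. Drawing $k$ replaces $r$ by $r+Ae_k$. Row $k$ of $P$ is a probability vector, so $\|Ae_k\|_2^2=\sum_ip_{ki}^2-2p_{kk}+1\le2$ and

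$$\tfrac12\|r+Ae_k\|_2^2-\tfrac12\|r\|_2^2\ \le\ 1+\sum_ip_{ki}r_i-r_k\ \le\ 1+\ln\frac W{w_k}. \tag{4}$$

Hence an iteration multiplies $\exp(\|r\|_2^2/2)$ by a factor whose conditional expectation is at most

$$\sum_{k=1}^n\frac{w_k}W\cdot\frac{eW}{w_k}=en .$$

Initially $r=0$, so after $T$ iterations $E\exp(\|r\|_2^2/2)\le(en)^T$. By Markov's inequality, with probability at least $1-\sigma$,

$$\|r\|_2^2\le2T(1+\ln n)+2\ln(\sigma^{-1})\le 2T(1+L)\le4TL .$$

Since $Ap=r/T$, we get $\|Ap\|_2^2\le4L/T\le\varepsilon^2$. Now apply (1). ∎

**Remark 3.** If $k$ is chosen to maximize $r_k$ instead of being sampled, the middle expression in (4) is at most 1. This deterministic rule reaches $\|Ap\|_2\le\varepsilon$ in $\lceil2\varepsilon^{-2}\rceil$ iterations. With maxima in place of sums in the tree, it costs $O(n+s\varepsilon^{-2}\ln n)$.

**Proof of Theorem 2.** Let $B$ be skew-symmetric with $|b_{ik}|\le1$, and let $W'$ be the total weight after one more iteration. Pairing $(i,k)$ with $(k,i)$ gives

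$$E[W'\mid w]=\frac1W\sum_{i,k}w_iw_ke^{\eta b_{ik}}=\frac1W\sum_{i,k}w_iw_k\cosh(\eta b_{ik})\le e^{\eta^2/2}\,W. \tag{5}$$

Take $B=D$. By Markov's inequality, with probability at least $1-\sigma$ the final weights satisfy $\ln W\le L+\eta^2T/2$. In that case, for every $i$,

$$(Dx)_i\le\frac{\ln W}{\eta T}\le\frac{\varepsilon^2}{12\eta}+\frac\eta2\le\frac\varepsilon2 .$$

The last inequality holds at $\eta=\varepsilon/4$ and $\eta=\varepsilon/2$, and between them by convexity. Block by block,

$$Az\le\left(u+\tfrac\varepsilon2\right)\mathbf 1,\qquad u\mathbf 1\le Py-y+\tfrac\varepsilon2\mathbf 1,\qquad |y|\le|z|+\tfrac\varepsilon2 .$$

At a largest coordinate of $y$, the second inequality gives $u\le\varepsilon/2$. The first then gives $f(z)\le\varepsilon$, and the third gives $1=|y|+|z|+u\le2|z|+\varepsilon$. Multiplying this by $f(p)\in[0,1]$ yields $f(p)\le2f(z)+\varepsilon\le3\varepsilon$. ∎

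## Appendix B: Proof of the Proposition

Let $p_{11}=1$, and let $p_{j1}=\rho$, $p_{jj}=1-\rho$ for $j>1$. Then $f(p)=\rho(1-p_1)$, so $f(p)=\rho$ whenever $z\ne0$ and the index of $z_1$ is never drawn.

Divide the indices of $x=(y,z,u)$ into five classes, numbered in this order:

$$\{y_1\},\qquad\{z_j:j>1\},\qquad\{u\},\qquad\{y_j:j>1\},\qquad\{z_1\}.$$

Let $N_i$ count the draws from class $i$. Take $n=\lceil e^{\eta\ell}\rceil$ with $\ell$ a large integer, and define the *levels*

$$h=(\rho N_2-N_3,\ \ \ell+N_3-\rho N_1,\ \ N_1+N_4-N_2-N_5,\ \ \ell-N_3,\ \ N_3).$$

The *model chain* draws class $i$ with probability proportional to $e^{\eta h_i}$.

Suppose that in the actual algorithm no index of class 2 or 4 has been drawn twice. Then class $i$ has total weight $e^{\eta h_i}(1+O(T/n))$, and the same holds for the undrawn parts of classes 2 and 4. Below $T=O(\ln n)$. So every sequence of $T$ classes has actual probability at least $(1-O(T/n))^T=1-o(1)$ times its model probability, and it suffices to study the model chain.

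**Proof of (a).** Take $\rho=1.1\varepsilon$ and $m=\ell/\rho$, so that $T=(3.3+o(1))m$.

While only classes 2 and 4 are drawn, both have level $\ell$. Consider sequences of these two classes, of length $\lfloor1.98m\rfloor$, along which $|N_4-N_2|\le m^{2/3}$. For a fair coin they have total probability $1-o(1)$. Along them all other levels are at most $0.995\ell$, so the other classes have probability $O(n^{-0.005})$ per draw. Thus, with probability $1-o(1)$, the chain begins with such a sequence. After it, $N_2>0$ and $N_4\ge0.98m$.

The increments of $h$ are the columns of a skew-symmetric matrix with entries in $[-1,1]$. So (5) applies, and at every time up to $T$,

$$E\,e^{\eta h_3}\le(2n+3)e^{\eta^2T/2}=n^{11/8+o(1)} .$$

By Markov's inequality and a union bound, $h_3\le2\ell$ throughout with probability $1-o(1)$.

At any time when $N_5=0$, $N_4\ge0.98m$ and $h_3\le2\ell$, we have

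$$N_1\le\tfrac12(T+h_3)-N_4\le(0.67+\rho+o(1))m\le0.95m .$$

Then $h_2-h_5=\ell-\rho N_1\ge0.05\ell$, so class 5 has probability $O(n^{-0.05})$. A union bound shows that, with probability $1-o(1)$, it is never drawn. ∎

For (b) we need an auxiliary chain on vectors $g\in\mathbb Z^3$, started at $0$. It draws $k$ with probability $q_k$ proportional to $e^{g_k/2}$, raises $g_{k-1}$ by 1 and lowers $g_{k+1}$ by 1, with indices modulo 3. Put $H=\max_ig_i$. The coordinates sum to zero, so they lie in $[-2H,H]$.

**Lemma.** *For infinitely many times $t$, $\Pr(H_t\ge t^{1/4})\ge1/t$.*

**Proof.** Let $M=\ln\sum_ie^{g_i/2}$, so that $0\le M\le H/2+\ln3$. Drawing $k$ changes $M$ by $\ln Ee^\xi$, where $\xi$ equals $\frac12,0,-\frac12$ with probabilities $q_{k-1},q_k,q_{k+1}$. We have $e^v\ge1+v+v^2/3$ for $|v|\le1$, and $\ln(1+a)\ge a/2$ for $0\le a\le1$. Therefore

$$\ln Ee^\xi\ge E\xi+\tfrac16\operatorname{Var}\xi\ge E\xi+\tfrac1{24}\sum_{i<j}q_iq_j\ge E\xi+\tfrac1{72}\left(1-\max_iq_i\right).$$

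The term $E\xi=(q_{k-1}-q_{k+1})/2$ averages to zero over $k$. Call the first index maximizing $g$ the *leader*. Then the expected increase of $M$ is at least $1/72$ times the probability of drawing a non-leader.

If the leader $k$ keeps being drawn, $g_k$ stays fixed and $g_{k-1}$ rises. So a tie for the lead occurs within $3H$ draws, and at a tie a non-leader is drawn with probability at least $1/2$.

Suppose the lemma is false. Then, for all large $t$, $EM$ increases by at least a positive constant between times $t$ and $t+\lceil3t^{1/4}\rceil+1$. Hence $EM_t\ge ct^{3/4}$ for some $c>0$ and all large $t$. But $H_t\le t$, so the same supposition gives $EH_t\le t^{1/4}+1$, a contradiction. ∎

**Proof of (b).** Take $\rho=1$ and, for now, $\eta=1/2$. We choose $T$ first, and $\varepsilon,\sigma$ at the end. For a large $t$ from the Lemma, put

$$K=\lceil10\ln t\rceil,\qquad\ell=\lceil t/3\rceil+4K,\qquad d=\lfloor t^{1/4}/2\rfloor .$$

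A class whose level is at least $K$ below the highest has probability at most $t^{-5}$. Starting from $h=(0,\ell,0,\ell,0)$, prescribe the following $3\ell+3K$ draws.

| Draws | Levels afterwards | Probability at least |
|---|---|---|
| $\ell-K$ each of classes 2 and 4, in any order | $(\ell-K,\ \ell,\ 0,\ \ell,\ 0)$ | $c/\sqrt t$ |
| $K$ of class 1 | $(\ell-K,\ \ell-K,\ K,\ \ell,\ 0)$ | $e^{-O(K^2)}$ |
| $\ell-2K$ of class 4 | $(\ell-K,\ \ell-K,\ \ell-K,\ \ell,\ 0)$ | $1-o(1)$ |
| the triple 1, 2, 3, repeated $2K$ times | $(\ell-K,\ \ell-K,\ \ell-K,\ \ell-2K,\ 2K)$ | $e^{-O(K^2)}$ |

In the first and third rows, all unwanted classes stay at least $K$ below the highest level. The first bound is then the central binomial probability. In the other two rows there are $O(K)$ draws, each from a class within $K+1$ of the highest level.

Continue with $t+d$ draws from classes 1, 2, 3. Their levels are $\ell-K+g_i$, where $g$ is updated as in the auxiliary chain. Admit any trajectory with $g_1=H\ge t^{1/4}$ at time $t$ of this stage. By the Lemma and cyclic symmetry, these trajectories have probability at least $1/(3t)$ in the auxiliary chain.

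Let $\nu$ count the draws of class 3 among the first $\tau$ draws of this stage. Then $3\nu=\tau+g_2-g_1$, so $\nu-H\le t/3$ for $\tau\le t$. At $\tau=t$ we even have $\nu-H\le t/3-t^{1/4}$. A draw raises $\nu-H$ by at most 2, so $\nu-H\le t/3$ up to time $t+d$. Throughout the stage, therefore,

$$h_4\le\ell-2K,\qquad h_5=2K+\nu\le\ell-2K+H .$$

Both levels are at least $K$ below the highest level $\ell-K+H$. Thus each admitted trajectory has model probability $1-o(1)$ times its auxiliary probability.

Altogether we have made $T=3\ell+3K+t+d\ge6\ell+d-9K-2$ draws. The probability $Q$ that the algorithm has $z\ne0$ and $z_1=0$ after $T$ draws is at least $e^{-O(K^2)}$. Since $d/K^2\to\infty$, for large $t$ we get

$$(2n+1)e^{-T/12}\le3e^{-(d-9K-2)/12}<Q .$$

Fix such $n$ and $T$. The probability $Q=Q(\eta)$ is continuous in $\eta$, so for some $\varepsilon<1$,

$$\sigma:=(2n+1)e^{-\varepsilon^2T/12}<Q(\varepsilon/2)\le1 .$$

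For these $\varepsilon$ and $\sigma$, the number $T$ is exactly the one in (2), and $f(p)=1>\varepsilon$ with probability greater than $\sigma$. ∎

**Remark 4.** For fixed $n$ and $T$ there are finitely many trajectories, and both their probabilities and $f$ depend continuously on $P$. The inequality $\Pr(f(p)>\varepsilon)>\sigma$ therefore survives a small perturbation that makes $P$ irreducible and aperiodic.
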